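# Sieved Spectral Pursuit: The Value of a Large Entry in Memory-Limited Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential spectral pursuit (ESP) initializes the recovery of an $n$-dimensional $k$-sparse signal from $O(k\log n/s)$ phaseless samples, where $s$ is the share of energy in the largest entry. It can run on a stream in nearly linear memory. We ask what the large entry is worth to an arbitrary algorithm with less memory. Let $M$ be the number of passes times the number of stored bits, and let $n$ be a sufficiently large power of $k$. For $sn\le M\le nk^{-\epsilon}$, we show that the optimal sample complexity is $k/s+\min\{n/(Ms^2),k^2\}$, up to a factor $k^\epsilon$. Inside the region where the first term dominates, it is $\Theta(k\log n/s)$, so the rate of ESP is optimal up to a constant. The lower bounds are unconditional, allow unlimited computation, and hold at exponentially small noise.

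## 1. Introduction

In phase retrieval, a signal $\mathbf x\in\mathbb C^n$ is to be found, up to a global phase, from

$$y_t=|\mathbf a_t^*\mathbf x+\sigma\zeta_t|,\qquad t=1,\dots,m. \tag{1}$$

The model describes detectors that record only intensity, as in crystallography and optical imaging. We take $\|\mathbf x\|=1$ and independent standard complex Gaussian $\mathbf a_t$ and $\zeta_t$. The noise level $\sigma\le1$ is known.

A $k$-sparse signal is determined stably by $O(k\log n)$ samples (Eldar & Mendelson, 2014), and exhaustive search gives a good initial estimate from that many (Liu et al., 2021). Known efficient methods need about $k^2\log n$ samples in the worst case. Evidence that this gap is inherent comes from planted clique assumptions (Brennan & Bresler, 2020) and low-degree polynomials (Arpino & Venkataramanan, 2023).

One large entry narrows the gap. Suppose that $|x_{\max}|^2\ge s$. Building on Wu & Rebeschini (2021) and Cai et al. (2023), Xu et al. (2024) showed that their method ESP succeeds with

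$$m=O\Big(\frac ks\log n\Big). \tag{2}$$

Later work exploits the whole energy profile (Xu et al., 2025a;b) or optimizes the diagonal screening weights (Xu & Eldar, 2026). For one large entry with a flat remainder, the profile-dependent guarantees reduce to (2).

ESP never needs its whole spectral matrix. It reads the diagonal to choose a *pivot*, then the pivot's column, then a $k\times k$ block. It can therefore discard each sample after updating about $n$ counters, whereas exhaustive search stores about $nk$ numbers. This suggests two questions. Can another small-memory algorithm make better use of the pivot? And does the pivot still help when the diagonal no longer fits in memory?

We answer both for $sn\le M\le nk^{-\epsilon}$, where $M$ is passes times memory. Up to a factor $k^\epsilon$, the optimal sample complexity is

$$\frac ks+\min\Big\{\frac{n}{Ms^2},\,k^2\Big\}. \tag{3}$$

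This has three consequences. First, (2) cannot be improved, and we show that even its logarithm is necessary. Second, the diagonal search, whose cost is absorbed in (2), becomes the bottleneck once $M<n/(ks)$. Third, below $M=n/(ks)^2$ the large entry no longer improves the exponent.

Memory lower bounds are known for sparse means and regression (Shamir, 2014; Steinhardt & Duchi, 2015; Braverman et al., 2016) and for weak correlations (Dagan & Shamir, 2018). Two recent papers are closest to ours. For sparse PCA, Garg et al. (2026) prove $mM\gtrsim n^{0.99}/k$, which does not constrain $m$ in our range. The preprint arXiv:2612.42591 treats sparse non-Gaussian component analysis. At nearly linear memory it requires $\Omega(k^{r/2})$ samples, where $r$ is roughly the number of matched moments. In (1), however, a phaseless observation already changes the second moments, and it changes the first moments once the pivot is known. We know of no earlier memory lower bound that depends on $s$.

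Section 2 presents our algorithm. Section 3 states the results and sketches their proofs, and Section 4 concludes. Complete proofs are in the appendices.

## 2. Algorithm

Write $[n]=\{1,\dots,n\}$, and let $\mathbf x_S$ be the restriction of $\mathbf x$ to $S$. For $1/k\le s\le1/2$, let $\mathcal X$ be the set of $k$-sparse unit vectors with $|x_{\max}|^2\ge s$. The letters $c,C$ denote positive constants.

From $T$ fresh samples, form the rescaled exponential spectrum

$$\mathbf L=\frac{4(1+\sigma^2)}{T}\sum_t\Big(\frac12-e^{-y_t^2/(1+\sigma^2)}\Big)\mathbf a_t\mathbf a_t^*.$$

The identity of Gao & Xu (2017), applied to the vector $(\mathbf x,\sigma)$, gives $\mathbb E\mathbf L=\mathbf x\mathbf x^*$. Fix a unit vector $\mathbf u$ and $\Delta\le1$. By Bernstein's inequality, one counter and

$$T=C\Delta^{-2}\log n \tag{4}$$

samples estimate $(\mathbf x\mathbf x^*\mathbf u)_j$ to accuracy $\Delta$, with failure probability $n^{-10}$.

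The *levels* are the numbers $h=2^i/(2k)\le1$ with $i\ge0$. There are $\ell=O(\log n)$ of them. A *window of rate $p$* contains each index independently with probability $\min\{1,p\}$. Estimates are computed $B$ at a time, each batch on fresh samples. Different levels run side by side.

> **Algorithm 1** Sieved Spectral Pursuit
>
> **Input:** $k$, $s$, accuracy $\delta$, batch size $B$, and the stream.
>
> **Step 1:** Choose a pivot $i$ by the cheaper of (a) and (b), and set $\mathbf u=\mathbf e_i$.
>
> (a) Estimate every $|x_j|^2$ to accuracy $s/4$ and take the largest. Set $\rho=s/2$.
>
> (b) For each level $h$, estimate $|x_j|^2$ to accuracy $h/4$ on a window of rate $h\log^3n$. Take any index whose estimate is at least $3h/4$. Set $\rho=1/(4k)$.
>
> **Step 2:** Repeat while $\rho<1/(8\ell)$. For each level $h$, estimate $(\mathbf x\mathbf x^*\mathbf u)_j$ to accuracy $\sqrt{h\rho}/5$ on a window of rate $kh\rho\log^3n$. Keep the estimates of modulus at least $4\sqrt{h\rho}/5$, one per index. Replace $\mathbf u$ by the normalized vector of kept estimates, and double $\rho$.
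>
> **Step 3:** Estimate every $(\mathbf x\mathbf x^*\mathbf u)_j$ to accuracy $\Delta=\frac\delta4\sqrt{\rho/k}$. Keep the estimates of modulus above $\Delta$.
>
> **Output:** the normalized vector $\mathbf z$ of kept estimates.

The steps can be read as follows.

1) **Step 1(a)** is the diagonal search of ESP, run in batches. When that is too slow, **Step 1(b)** settles for an ordinary support index.

2) **Step 2** maintains $|\mathbf u^*\mathbf x|^2\ge\rho$. Doubling $\rho$ requires only a small part of the support, so the rounds that need many samples need few counters. Sampling at geometric levels is a standard streaming device (Indyk & Woodruff, 2005).

3) **Step 3** scans all coordinates once $\mathbf u$ is good enough to make this cheap.

## 3. Main results

### 3.1. Preliminaries

**Definition 3.1.** $\operatorname{dist}(\mathbf z,\mathbf x)=\min_{\varphi}\|\mathbf z-e^{\mathrm i\varphi}\mathbf x\|$.

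**Definition 3.2.** An algorithm has *budget $M$* if it reads the samples in order $P$ times and keeps at most $M/P$ bits between consecutive samples. The new state is any measurable function of the old state, the current sample, its position, the pass number and a free random string. The output is a function of the final state and that string.

Let $m^*$ be the least $m$ for which some such algorithm achieves $\operatorname{dist}(\mathbf z,\mathbf x)\le1/2$ with probability at least $1/2$, for every $\mathbf x\in\mathcal X$.

For the lower bounds, fix $\epsilon\in(0,1)$ and $\nu\ge\nu_0$, where $\nu_0$ is large and depends only on $\epsilon$. Let $k\to\infty$ with

$$k^{\nu_0}\le n\le k^\nu,\qquad e^{-k}\le\sigma\le1,\qquad M\le nk^{-\epsilon},\qquad m\le k^{2-\epsilon}. \tag{5}$$

### 3.2. Guarantee for Algorithm 1

**Proposition 3.3.** *Fix $\delta\in(0,1)$. Let $n$ be large, $0\le\sigma\le1$ and $Ck\log^2n\le M\le n$. With $B=\lfloor cM/\log^2n\rfloor$, Algorithm 1 uses one pass and $M$ bits. For every $\mathbf x\in\mathcal X$, with probability at least $1-1/n$, it achieves $\operatorname{dist}(\mathbf z,\mathbf x)\le\delta$ using*

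$$m\le C\min\Big\{\frac ks\log n+\frac{n\log^3n}{Ms^2},\ k^2\log n\Big\}+\frac{Cnk\log^7n}{\delta^2M}. \tag{6}$$

*Sketch of Proof:* Some level carries energy at least $1/(2\ell)$, and its window captures enough of it to double $\rho$. Apart from batching, a round costs $Ck\log n/\rho$ samples. These costs form a geometric series. □

### 3.3. Lower bound, Step 1: Hiding the column statistics

The hard signals have a pivot equal to $\sqrt s$, and $k$ entries equal to $\sqrt{(1-s)/k}$ at uniformly random distinct positions $J_1,\dots,J_k$. We use two versions. In both, $\gamma^2=(1-s)/(k\tau^2)$, the variable $w$ is standard complex Gaussian, and each sample has a *label* $Y$ whose law does not depend on the positions.

- **(K) Known pivot.** The pivot is an extra coordinate $0$. With $\tau^2=1-s+\sigma^2$,
$$w=\gamma\sum_{b=1}^k a_{J_b}+\frac\sigma\tau\zeta,\qquad y=|\sqrt s\,a_0+\tau w|,\qquad Y=(a_0,y).$$
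- **(H) Hidden pivot.** The pivot is a further random position $J_0$, and $s\le k^{-\epsilon}$. With $\tau^2=1+\sigma^2$ and $\gamma_0^2=s/\tau^2$,
$$w=\gamma_0a_{J_0}+\gamma\sum_{b=1}^k a_{J_b}+\frac\sigma\tau\zeta,\qquad Y=y=\tau|w|.$$

These signals have $k+1$ nonzero entries, and (K) has dimension $n+1$. This shift is harmless. The proofs need only $s\ge1/(2k)$ and $\sigma\ge e^{-2k}$, so they apply with $k-1$, $n-1$ and $\epsilon/2$.

Call a label *regular* if it forces $|w|\le\log k$. Let $\lambda_t$ be the density of $a_{tJ_1}$ given $Y_t$, relative to the standard Gaussian. Given regular labels and a set $U$ of $N$ columns containing $J=(J_0,\dots,J_k)$, define three laws for an $m\times N$ matrix $\mathbf A$ with independent rows.

- Under $Q$, the entries of row $t$ are independent with density $\lambda_t$.
- Under $P_J$, the entries at $J_1,\dots,J_k$ instead have their true joint law given $Y_t$.
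- Under $P_J^+$, defined in case (H), the entries at $J_0,\dots,J_k$ have their true joint law given $Y_t$.

In case (K), $J_0$ is a dummy index.

**Proposition 3.4.** *Assume (5). In case (K), assume also that $m\le ck\log n/s$ for a small $c=c(\epsilon,\nu)$. After changing the data by $o(1)$ in total variation, one can reveal the labels, a set $U$ and all columns outside $U$ so that the following holds with probability $1-o(1)$. The labels are regular and $N\ge nk^{-\epsilon/4}/2$. Given what was revealed, $J$ is a uniform tuple of distinct elements of $U$, and $\mathbf A$ has law $P_J$ in case (K) and $P_J^+$ in case (H).*

*Sketch of Proof:* Below the sample size (2), the law of a Gaussian column nearly contains the law of a support column as a mixture component. The columns drawn from that component become decoys. □

### 3.4. Step 2: The support is invisible

In the next two propositions we assume $M\ge n/k^2$ and fix revealed data as in Proposition 3.4. Distances are between the laws of the final state of a deterministic algorithm with budget $M$.

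**Proposition 3.5.** $\mathbb E_J\operatorname{TV}(P_J,Q)=o(1)$.

*Sketch of Proof:* We approximate the likelihood ratio of the states at the ends of a time interval by the conditional expectation of a polynomial of bounded degree. Joining two intervals doubles the degree, but $2M$ bits retain almost nothing of the added terms. So the approximation survives all $\log m$ rounds of joining. □

### 3.5. Step 3: The pivot is invisible

Let $\mathsf H$ denote Hellinger distance.

**Proposition 3.6.** *In case (H), $\ \mathbb E_J\mathsf H^2(P_J^+,P_J)\le(\log k)^C(ms+1)\,sM/N$.*

*Sketch of Proof:* Cut the stream into blocks of about $1/s$ samples. By the same approximation, switching the pivot on in one block costs about $sM/N$ in squared Hellinger distance. These costs add. □

### 3.6. The optimal sample complexity

Propositions 3.4–3.6 combine into the lower bound.

**Theorem 3.7.** *Assume (5) and one of the following:*

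*(i) $m\le ck\log n/s$, with $c=c(\epsilon,\nu)$;*

*(ii) $s\le k^{-\epsilon}$ and $m\le k^{-\epsilon}n/(Ms^2)$.*

*Then for every algorithm with budget $M$, some $\mathbf x\in\mathcal X$ has $\Pr(\operatorname{dist}(\mathbf z,\mathbf x)\le1/2)=o(1)$.*

*Proof.* If $M<n/k^2$, raise it to $\lceil n/k^2\rceil$, which preserves the hypotheses. Use (K) for (i) and (H) for (ii). Condition on the random string and on the data revealed by Proposition 3.4.

In case (ii) we have $ms^2M/N\le2k^{-3\epsilon/4}$. So in both cases, Propositions 3.5 and 3.6 let us replace the law of $\mathbf A$ by $Q$ at cost $o(1)$. The output is then independent of $S=\{J_1,\dots,J_k\}$.

Success requires $\|\mathbf z\|\le3/2$ and $\|\mathbf z_S\|\ge\sqrt{1-s}-1/2>1/5$. By Markov's inequality, this has probability $O(k/N)$. □

**Theorem 3.8.** *Fix $0<\mu\le\alpha\le1$ and $\epsilon>0$, and let $\nu$ be sufficiently large in terms of these. Let $n=\lfloor k^\nu\rfloor$, $s=k^{-\alpha}$, $M=\lfloor nk^{-\mu}\rfloor$ and $e^{-k}\le\sigma\le1$. For large $k$,*

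$$k^{p^*-\epsilon}\le m^*\le k^{p^*+\epsilon},\qquad p^*=\max\{1+\alpha,\ \min\{2\alpha+\mu,\,2\}\}.$$

*If $\mu<\min\{\alpha,1-\alpha\}$, then $m^*=\Theta(k\log n/s)$.*

*Proof.* We may assume $\epsilon<\mu$. The two cases of Theorem 3.7 give the lower bound. Proposition 3.3 gives the upper bound, since $1+\mu\le1+\alpha$.

If $\mu<\min\{\alpha,1-\alpha\}$, then $k\log n/s$ dominates the terms of (6) that contain $M$. It is also below $k^{2-\epsilon}$, so Theorem 3.7(i) matches it. □

### 3.7. Discussion

Theorem 3.8 has three regimes. All three occur when $2/3<\alpha<1$.

| Budget | Samples | Bottleneck |
|---|---|---|
| $M\ge n/(ks)$ | $k/s$ | reading the pivot's column |
| $n/(ks)^2\le M\le n/(ks)$ | $n/(Ms^2)$ | finding the pivot |
| $M\le n/(ks)^2$ | $k^2$ | finding any support index |

Both the missing phases and the limited memory are needed for these bounds. With phases, Step 3 can use the averages of $\mathbf a_t(\mathbf a_t^*\mathbf x+\sigma\zeta_t)$ directly, and $nk/M$ samples suffice up to logarithms. With $nk\operatorname{polylog}n$ bits, one can store $O(k\log n)$ samples and search exhaustively. For flat signals and small $\mu$, we thus obtain an unconditional gap of nearly a factor $k$ between linear and phaseless measurements.

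The lower bounds also hold for noiseless magnitudes rounded to $k$ binary places, because noise of level $e^{-k}$ changes none of the rounded values with probability $1-o(1)$. Our hard family needs some limit on precision: it is finite, so one exact measurement identifies its member.

Several tools in the proofs are borrowed. Approximating branching programs by low-degree parts comes from pseudorandomness (Reingold et al., 2013; Forbes & Kelley, 2018). The last step of Proposition 3.6 follows Jayram (2009) and Braverman et al. (2016). Formula (7) below is the classical integral form of Mehler's kernel, and the decoys resemble degree-matched null models for planted subgraphs.

## 4. Conclusion

We have determined how much one large entry helps sparse phase retrieval for budgets between $sn$ and $nk^{-\epsilon}$. The rate of ESP is optimal in the first regime, and the cost of its diagonal search is unavoidable in the second.

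Our proof needs $n$ to be a large power of $k$, and it stops a factor $k^\epsilon$ short of linear memory. We have not proved that (2) remains necessary for budgets up to $nk^{1-\epsilon}$. Nor have we proved that the term $nk/M$ in (6) is necessary at exponentially small noise when $M<sn$.

## References

Arpino, G. and Venkataramanan, R. Statistical-computational tradeoffs in mixed sparse linear regression. *COLT*, 2023.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

Cai, J.-F., Li, J., and You, J. Provable sample-efficient sparse phase retrieval initialized by truncated power method. *Inverse Probl.*, 39, 2023.

Dagan, Y. and Shamir, O. Detecting correlations with little memory and communication. *COLT*, 2018.

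Eldar, Y. C. and Mendelson, S. Phase retrieval: Stability and recovery guarantees. *Appl. Comput. Harmon. Anal.*, 36, 2014.

Forbes, M. A. and Kelley, Z. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.

Gao, B. and Xu, Z. Phaseless recovery using the Gauss–Newton method. *IEEE Trans. Signal Process.*, 65, 2017.

Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

Indyk, P. and Woodruff, D. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

Liu, Z., Ghosh, S., and Scarlett, J. Towards sample-optimal compressive phase retrieval with sparse and generative priors. *NeurIPS*, 2021.

*Memory-sample tradeoffs in high-dimensional statistics.* Preprint, arXiv:2612.42591.

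Reingold, O., Steinke, T., and Vadhan, S. Pseudorandomness for regular branching programs via Fourier analysis. *RANDOM*, 2013.

Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

Steinhardt, J. and Duchi, J. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

Wu, F. and Rebeschini, P. Hadamard Wirtinger flow for sparse phase retrieval. *AISTATS*, 2021.

Xu, M. and Eldar, Y. C. Deflection-optimal spectral design for diagonal screening in sparse phase retrieval initialization. arXiv:2606.21504, 2026.

Xu, M., Zhang, Y., and Wang, J. Exponential spectral pursuit: An effective initialization method for sparse phase retrieval. *ICML*, 2024.

Xu, M., Zhang, Y., and Wang, J. Achieving optimal sample complexity for a broader class of signals in sparse phase retrieval. arXiv:2503.01335, 2025a.

Xu, M., Wang, J., and Eldar, Y. C. Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191, 2025b.

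## A. Proofs of Propositions

The auxiliary lemmas are in Appendix B. For the lower bounds, put

$$R=\log k,\qquad \eta=k^{-\epsilon/10},\qquad D=2\lceil35/\epsilon\rceil,\qquad \iota=M/N.$$

Then $\eta^D\le k^{-7}$, and in Propositions 3.5 and 3.6 we have $k^{-2}\le\iota\le k^{-\epsilon/2}$. A quantity is *negligible* if it is smaller than every fixed power of $1/k$. Constants may depend on $\epsilon$. We choose $\nu_0$ so that $N$ exceeds the finitely many powers of $k$ required below.

Identify $\mathbb C$ with $\mathbb R^2$. Let $\xi=w+\mathrm i\omega\in\mathbb C^2$ with $\omega\sim\mathcal N(0,\mathbf I_2/2)$. Using the bilinear dot product, define

$$\chi^\gamma_\xi(a)=\exp(2\gamma\,\xi\cdot a-\gamma^2\,\xi\cdot\xi).$$

This function has Gaussian mean one. For real $\gamma_b$ with $\beta=\sum_b\gamma_b^2<1$, a Gaussian integral gives

$$\mathbb E_\omega\prod_b\chi^{\gamma_b}_\xi(a_b)=\frac1{1-\beta}\exp\Big(|w|^2-\frac{|w-\sum_b\gamma_ba_b|^2}{1-\beta}\Big). \tag{7}$$

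By Bayes' rule, the right side is the density of $(a_b)$ given $w$, relative to the standard Gaussian.

Let $\mathbb E_\xi$ also average over $w$ given $Y_t$, so that $\lambda_t=\mathbb E_\xi\chi_\xi^\gamma$. Put $\phi_\xi=\chi_\xi^\gamma/\lambda_t$ and $\phi^0_\xi=\chi_\xi^{\gamma_0}/\lambda_t$. Relative to $Q$, row $t$ has the following densities under $P_J$ and $P_J^+$:

$$\Lambda_t=\mathbb E_\xi\prod_{b=1}^k\phi_\xi(a_{tJ_b}),\qquad \Lambda_t^+=\mathbb E_\xi\,\phi^0_\xi(a_{tJ_0})\prod_{b=1}^k\phi_\xi(a_{tJ_b}). \tag{8}$$

For a regular label and $|a|\le R$, formula (7) gives $|\lambda_t(a)-1|\le C\gamma R^2$. Under all three laws, an entry has modulus above $R$ with negligible probability.

### A.1. Proof of Proposition 3.3

By (4) and Chernoff's bound, we may assume that all estimates are accurate and that no window exceeds twice its expected size.

Entries with $|x_j|^2<1/(2k)$ carry at most half the energy. So for some level $h$, the entries with $|x_j|^2\in[h,2h)$ carry energy at least $1/(2\ell)$. Call them *good*. There are at least $1/(4h\ell)$ good entries.

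*Step 1.* Option (a) finds $|x_i|^2\ge s/2$ using $Cn\log n/(Bs^2)$ samples.

In option (b), the window at the good level contains a good entry except with probability $e^{-c\log^2n}$, and that entry passes the test. Any index that passes has $|x_i|^2\ge1/(4k)$. Level $h$ costs

$$C(1+nh\log^3n/B)\,h^{-2}\log n\le Ck^2\log n+Cnk\log^4n/B.$$

*Step 2.* Suppose that $|\mathbf x^*\mathbf u|^2\ge\rho$, and let $F$ be the set of kept indices. Every kept estimate has relative error at most $1/3$. Hence $F\subseteq\operatorname{supp}\mathbf x$, and the new $\mathbf u$ satisfies $|\mathbf u^*\mathbf x|^2\ge\frac89\|\mathbf x_F\|^2$.

Every good entry in the good level's window is kept. If that window is all of $[n]$, then $\|\mathbf x_F\|^2\ge1/(2\ell)\ge3\rho$. Otherwise it contains at least $k\rho\log^3n/(8\ell)$ good entries, except with probability $e^{-c\log^2n}$, and again $\|\mathbf x_F\|^2\ge3\rho$. So the invariant holds with $2\rho$.

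A round costs at most $Ck\log n/\rho+Cnk\log^4n/B$ samples. If $\rho_0$ is the initial value, all rounds together cost $Ck\log n/\rho_0+Cnk\log^5n/B$.

*Step 3.* No index outside the support is kept, and each support coordinate has error at most $2\Delta$. The total error is at most $\frac\delta2|\mathbf x^*\mathbf u|$, so $\operatorname{dist}(\mathbf z,\mathbf x)\le\delta$. This step costs $C\delta^{-2}nk\log^2n/B$ samples. Adding the costs gives (6).

With overwhelming probability all summands have modulus at most $n$, and rounding them to multiples of $n^{-3}$ does not affect (4). Windows are drawn one batch at a time. The memory is therefore $O((B\ell+k)\log n)\le M$ bits. □

### A.2. Proof of Proposition 3.4

Let $X=\mathbb E(\lambda_t(a)-1)^2$, where $a$ is standard Gaussian and independent of $Y_t$. Mehler's formula, in terms of the orthonormal Hermite polynomials $\mathsf h_{\mathbf i}$ on $\mathbb R^2$, gives

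$$\lambda_t(a)=\sum_{\mathbf i}\gamma^{|\mathbf i|}\,\mathbb E[\mathsf h_{\mathbf i}(w)\mid Y_t]\,\mathsf h_{\mathbf i}(a).$$

Hence $X\le2\gamma^2\,\mathbb E|\mathbb E[w\mid Y]|^2+C\gamma^4$.

In case (H), the conditional mean of $w$ vanishes, so $mX=o(1)$.

In case (K), given $Y$, the phase of $\sqrt s\,a_0+\tau w$ relative to $a_0$ has density proportional to $e^{\varkappa\cos\varphi}$, where $\varkappa=2y\sqrt s|a_0|/\tau^2$. The mean of $e^{\mathrm i\varphi}$ has modulus at most $\varkappa$. Thus $\tau|\mathbb E[w\mid Y]|\le y\varkappa+\sqrt s|a_0|$. This gives $X\le Cs/k$ and $mX\le Cc\log n$.

Let $\mathsf G$ be the law of a Gaussian column. Put $V=\prod_t\lambda_t(a_t)$, $\mathsf G_V=V\mathsf G$, $\theta=k^{-\epsilon/4}$ and $r=1+16\nu/\epsilon$. For a regular label and $|a|\le R$,

$$\lambda_t^r\le1+r(\lambda_t-1)+r^2(\lambda_t-1)^2.$$

Irregular labels and large entries have negligible probability. Markov's inequality, averaged over the independent labels, therefore yields

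$$\mathbb E\,\mathsf G_V(V>1/\theta)\le2\theta^{r-1}e^{r^2mX}+\text{negligible}\le n^{-3}$$

when $c$ is small. So with probability $1-o(1)$, the labels are regular and $\mathsf G_V(V>1/\theta)\le n^{-2}$.

For such labels, write $\mathsf G=\min\{1,\theta V\}\mathsf G+(1-\theta V)_+\mathsf G$. This shows that $\mathsf G$ is within $n^{-2}$ in total variation of a mixture $\theta\mathsf G_V+(1-\theta)\mathsf G'$. Draw every column outside the support from this mixture, at total cost $1/n$.

Let $U$ consist of the random support positions and the columns drawn from $\mathsf G_V$. For $U$ containing those positions, its conditional probability depends only on $|U|$. Hence the positions are uniform in $U$. Given $U$ and the labels, the columns outside $U$ are independent of everything else, and the columns in $U$ have the stated law. Chernoff's bound gives $N\ge\theta n/2$. □

### A.3. Proof of Proposition 3.5

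Apply Lemma B.5 to $I=[m]$ with no active rows. The statistic $\Pi_I$ contains the final state, and its likelihood ratio is $h_I$. Therefore

$$2\,\mathbb E_J\operatorname{TV}\le\mathbb E|h_I-g_I|+\mathbb E|g_I-1|\le Ck^{-3}+C\eta.\qquad\square$$

### A.4. Proof of Proposition 3.6

We use the following result (Jayram, 2009; see also Braverman et al., 2016). *Consider a blackboard protocol with private coins in which each player holds one bit, and let $\mathsf T_{\mathbf b}$ be the law of the transcript on input $\mathbf b$. Then $\mathsf H^2(\mathsf T_{\mathbf 0},\mathsf T_{\mathbf 1})\le C\sum_i\mathsf H^2(\mathsf T_{\mathbf 0},\mathsf T_{\mathbf e_i})$, where $C$ is absolute.*

Split $[m]$ into at most $2ms+1$ intervals of length at most $1/s$, one per player. Fix $J$. Each player draws its rows from $P_J$ or $P_J^+$ according to its bit. The players run the algorithm and post their outgoing states.

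Consider the player with interval $I_0$, and let $I_1,I_2$ be the rows before and after it. Given $\Pi_{I_0}$, the rest of the transcript does not depend on this player's bit. It therefore suffices to compare the two laws of $(\Pi_{I_1},\Pi_{I_0},\Pi_{I_2})$. Their densities are

$$p=h_{I_1}h_{I_0}h_{I_2},\qquad p^+=h_{I_1}h^+_{I_0}h_{I_2},$$

where the superscript means that $I_0$ is active.

Let $\tilde p,\tilde p^+$ be the positive parts of the same products with $g$ in place of $h$. Let $Z$ be the largest of the four values $|g-1|$. Then

$$(\sqrt p-\sqrt{p^+})^2\le3|p-\tilde p|+3|p^+-\tilde p^+|+3(\sqrt{\tilde p}-\sqrt{\tilde p^+})^2.$$

The last term is at most $C|g^+_{I_0}-g_{I_0}|^2$ if $Z\le1/2$, and at most $CZ^D$ otherwise. Every term of $H^+_{I_0}-H_{I_0}$ contains the pivot. By Lemmas B.3(b) and B.5, the expectation of the display is at most

$$R^Cs\iota+Ck^{-3}\le2R^Cs\iota.$$

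Summing over the players completes the proof. □

## B. Auxiliary lemmas

Expectations are under $Q$, with $J$ independent of $\mathbf A$. We write $\hat{\mathbb E}_j$ for the average over $j\in U$, and $\|\cdot\|$ for the Euclidean norm of an array.

When bounding a nonnegative expectation, we may let the $J_b$ be independent and uniform in $U$. This costs a factor 2, since they are then distinct with probability at least $1/2$.

### B.1. Replicas

Let $v=v(\mathbf A)$ take at most $2^{2M}$ values. *Replicas* are copies of $\mathbf A$ that are conditionally independent given $v$. Each has marginal law $Q$.

Put $E_v=\{v(\mathbf A)=v\}$. For any event $\mathcal E$ about two replicas,

$$\Pr(\mathcal E)=\sum_v\frac{Q^{\otimes2}(\mathcal E\cap E_v^2)}{Q(E_v)}\le2^{2M}\sqrt{Q^{\otimes2}(\mathcal E)}, \tag{9}$$

because each numerator is at most both $Q^{\otimes2}(\mathcal E)$ and $Q(E_v)^2$.

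A *feature of order $r\ge1$* on a set of $T\le m$ rows is an array

$$\Phi_j=\Big(\prod_{i=1}^r\psi_{i,t_i}(a_{t_ij})\Big)_{t_1<\dots<t_r},$$

where each $\psi_{i,t}$ is centered under $\lambda_t$ and bounded by 1. All orders, moments and numbers of replicas below are bounded in terms of $\epsilon$.

**Lemma B.1.** *Except with probability $e^{-N^{1/3}}$, two replicas satisfy*

$$\|\hat{\mathbb E}_j\Phi_j(\mathbf A)\|\le N^{-1/8},\qquad \|\hat{\mathbb E}_j\Phi_j(\mathbf A)\otimes\overline{\Phi_j(\mathbf A')}\|\le CT^{(r-1)/2}\sqrt\iota.$$

*Proof.* The entries of $\Phi_j$ are centered and orthogonal. By Hoeffding's inequality, all entries of $\hat{\mathbb E}_j\Phi_j$ and $\hat{\mathbb E}_j\Phi_j\Phi_j^*$ are within $N^{-1/4}$ of their means, except with probability $Cm^{2r}e^{-c\sqrt N}$. Since $m^r\le N^{1/4}$, this gives the first bound. It also gives $\|\hat{\mathbb E}_j\Phi_j\Phi_j^*\|_{\rm op}\le2$.

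Now work under $Q^{\otimes2}$. Fix $\mathbf A'$ satisfying this operator bound, and fix a unit test array. Its inner product with the second array in the lemma has the form $N^{-1}\sum_j\langle u_j,\Phi_j(\mathbf A)\rangle$, where $\sum_j\|u_j\|^2\le2N$. Changing $a_{tj}$ changes it by at most

$$\frac2N\,T^{(r-1)/2}\Big(\sum_{\mathbf t\ni t}|u_j(\mathbf t)|^2\Big)^{1/2}.$$

The squares of these bounds sum to at most $8rT^{r-1}/N$. By McDiarmid's inequality, the real part exceeds $CT^{(r-1)/2}\sqrt\iota$ with probability at most $e^{-20M}$.

A $\frac12$-net of test arrays has size at most $5^{2m^{2r}}\le e^M$. A union bound and (9) finish the proof. □

**Lemma B.2.** *Let $\Phi^1,\dots,\Phi^p$, with $p\ge2$, be features on the same $T$ rows whose orders $r_i$ sum to $r$. For replicas $\mathbf A^1,\dots,\mathbf A^p$ and a fixed integer $u\ge1$,*

$$\mathbb E\Big\|\hat{\mathbb E}_j\bigotimes_i\Phi^i_j(\mathbf A^i)\Big\|^{2u}\le C\big[\iota\,(R\sqrt T)^{r-2}\big]^u.$$

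*Proof.* Put $\Gamma^i_{jj'}=\langle\Phi^i_j,\Phi^i_{j'}\rangle$. For independent uniform indices $j_1,j_1',\dots,j_u,j_u'$, let

$$X_i=\mathbb E\Big[\prod_{l=1}^u\Gamma^i_{j_lj'_l}\,\Big|\,v\Big].$$

The left side of the lemma equals $\mathbb E\prod_iX_i$.

For $j\ne j'$, the quantity $\Gamma^i_{jj'}$ is an $r_i$-fold iterated sum of centered variables that are bounded by 1 and independent across rows. Apply Azuma's maximal inequality to each successive sum, stopping when the previous one exceeds its bound. This gives $|\Gamma^i_{jj'}|\le(R\sqrt T)^{r_i}$ outside a negligible event.

Some $j_l=j_l'$ with probability at most $u/N$, and all quantities are polynomially bounded in $k$. Hence

$$\mathbb E\prod_iX_i\le(R\sqrt T)^{(r-r_1-r_2)u}\,\mathbb E|X_1X_2|+N^{-1/2}.$$

Finally, Lemma B.1 gives

$$\mathbb E|X_i|^2=\mathbb E\|\hat{\mathbb E}_j\Phi^i_j(\mathbf A)\otimes\overline{\Phi^i_j(\mathbf A')}\|^{2u}\le C(T^{r_i-1}\iota)^u.$$

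Apply Cauchy–Schwarz and use $N^{-1/2}\le\iota^u$. □

### B.2. Polynomials

For a function $\psi$ of one entry of row $t$, let $\psi^\circ$ be $\psi\mathbf 1\{|a|\le R\}$ minus its mean under $\lambda_t$. For $|\omega|\le R$, define

$$f_\xi=(\phi_\xi-1)^\circ,\qquad f^0_\xi=(\phi^0_\xi-1)^\circ,\qquad f^{00}=(\mathbb E_\xi\phi^0_\xi-1)^\circ.$$

The subtracted means are negligible, because the untruncated functions are centered and $|\chi^\gamma_\xi|=e^{\gamma^2|\omega|^2}\chi^\gamma_w$. With $\kappa=R^5/\sqrt k$ and $\kappa_0=R^5\sqrt s$,

$$|f_\xi|\le\kappa,\qquad|f^0_\xi|\le\kappa_0,\qquad|f^{00}|\le\kappa_0\sqrt s. \tag{10}$$

The last bound holds because $w$ is symmetric given $Y$ in case (H), so the linear term in (7) averages to zero.

Let $e_d$ be the $d$-th elementary symmetric polynomial in $f_\xi(a_{tJ_1}),\dots,f_\xi(a_{tJ_k})$. The *row terms* are

$$e_d\ \ (d\ge2),\qquad f^0_\xi(a_{tJ_0})\,e_d\ \ (d\ge1),\qquad f^{00}(a_{tJ_0}).$$

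Their degrees are $d$, $d+1$ and $1$. The last two types *contain the pivot*. They are allowed only in a fixed interval $I_0$ of *active* rows, which may be empty and has $|I_0|\le1/s$.

Fix one $\xi$ for each row. A *basic sum* is

$$F=\sum_{t_1<\dots<t_p}c(\mathbf t)\prod_iF_i(t_i),\qquad c(\mathbf t)\in\{0,1\},$$

where $F_i(t)$ is a row term of a fixed type, evaluated in row $t$. Its degree is the sum of the degrees of the $F_i$.

**Lemma B.3.** *Let $F$ be a basic sum of degree $1\le d\le2D$.*

*(a) For even $q\le D$, $\ \mathbb E|\mathbb E[F\mid v]|^q\le C\eta^{qd}$.*

*(b) If $F$ contains the pivot, then $\mathbb E|\mathbb E[F\mid v]|^2\le R^Cs\iota$.*

*Proof.* (a) The moment is the expectation of a product of $q$ copies of $F$, half of them conjugated, evaluated on $q$ replicas with a common $J$. Expand every elementary symmetric polynomial over subsets of $[k]$, and fix the subsets.

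The expectation over $J$ factors over $b=0,\dots,k$. If $J_b$ occurs $r_b\ge1$ times, its factor is an entry of an array $\mathsf C_b$ of the kind in Lemma B.1 or B.2. By (10), it carries the scale $\kappa^{r_b}$ for $b\ge1$ and $\kappa_0^{r_0}$ for $b=0$. Each $f^{00}$ leaves a further factor $\sqrt s\,\mathbf 1\{t\in I_0\}$, which we regard as an array of norm at most 1.

Every time index now occurs in at least two arrays. The sum of absolute values over all time indices is therefore at most the product of the Euclidean norms. To see this, sum out one index by Cauchy–Schwarz, replace each array containing it by its norm in that index, and repeat.

At most $Ck^{p'}$ choices of subsets use exactly $p'$ values $b\ge1$. So we may charge a factor $k$ to each such value, and then apply Hölder's inequality to the norms.

Suppose that $\mathsf C_b$ involves at least two replicas. Then Lemma B.2 bounds its contribution, in any fixed moment norm, by

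$$Ck\kappa^2\sqrt\iota\,(\kappa R^{1/2}m^{1/4})^{r_b-2}\le CR^{10}\sqrt\iota\,\eta^{r_b-2}\qquad(b\ge1),$$

$$C\kappa_0^2\sqrt\iota\,(\kappa_0R^{1/2}s^{-1/4})^{r_0-2}\le CR^{10}s\sqrt\iota\,\eta^{r_0-2}\qquad(b=0).$$

Here we used $m\le k^{2-\epsilon}$ and $s\le k^{-\epsilon}$. If $\mathsf C_b$ involves only one replica, Lemma B.1 bounds its contribution by $CkN^{-1/8}\le s\iota\,\eta^{r_b}$.

Since $R^{10}\sqrt\iota\le\eta^2$, each contribution is at most $C\eta^{r_b}$. As $\sum_br_b=qd$, this proves (a).

(b) Take $q=2$. If $F$ contains an elementary symmetric polynomial, then the pivot contributes at most $CR^{10}s\sqrt\iota$ and some $b\ge1$ contributes at most $CR^{10}\sqrt\iota$. All other contributions are bounded, so (b) follows.

Otherwise $F=Z_{J_0}$, where $Z_j$ is a real centered function of column $j$. Changing one of its at most $1/s$ active entries changes it by at most $2R^{5d}s$. The $Z_j$ are thus independent and sub-Gaussian with variance proxy $V_0=R^{10d}s$.

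Fix $v$ and put $z_j=\mathbb E[Z_j\mid v]$. By Jensen's inequality,

$$Q(E_v)\,e^{\sum_jz_j^2/V_0}\le\mathbb E\,e^{\sum_jz_jZ_j/V_0}\le e^{\sum_jz_j^2/(2V_0)}.$$

So $\sum_jz_j^2\le2V_0\log(1/Q(E_v))$. Averaging over $v$ and $J_0$ gives $CV_0\iota$. □

### B.3. Approximation of the likelihood ratio

Let $\tilde\Lambda_t$ be 1 plus the sum of all row terms of degree at most $D$ that are allowed in row $t$, averaged over $\xi$ conditioned on $|\omega|\le R$. It is real, by the symmetry $\omega\mapsto-\omega$. From now on, $\Lambda_t$ stands for $\Lambda_t^+$ when row $t$ is active.

**Lemma B.4.** $\mathbb E\,|\mathbb E[\Lambda_t-\tilde\Lambda_t\mid v]|\le C\eta^D$.

*Proof.* We treat an active row. For any other row, set $\phi^0_\xi=1$ and $\gamma_0=0$.

Let $G$ be the event that all entries of the row have modulus at most $R$. Its complement is negligible under $Q$ and under the planted law, and $\tilde\Lambda_t$ is polynomially bounded. So we may multiply by $\mathbf 1_G$.

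For each fixed $\xi$ in (8), we use the inequality

$$\big(\mathbb E|\mathbb E[\Psi\mid v]|\big)^2\le2\,\mathbb E\big[\mathbb E_J\Psi(\mathbf A,J)\overline{\Psi(\mathbf A',J)}\big], \tag{11}$$

with independent $J_b$ on the right, and then integrate over $\xi$. The inner expectation will be at most $4^{k+1}$, so the exceptional events of Lemma B.1 contribute less than $e^{-20k}$.

**Case 1: $|\omega|>R$.** Put $u=\gamma^2|\omega|^2$, so that $u\ge1/k$. For $|a|\le R$,

$$\psi(a):=e^{-u}\phi_\xi(a)=\frac{\chi^\gamma_w(a)}{\lambda_t(a)}\,e^{2\mathrm i\gamma\,\omega\cdot(a-\gamma w)}.$$

Thus $|\psi|\le2$ and $|\psi-e^{-u}|\le CR\min\{1,\sqrt u\}$. The truncated mean of $\psi-e^{-u}$ is negligible, uniformly in $\omega$. When both replicas satisfy $G$, Lemma B.1 with $r=T=1$ gives

$$|\hat{\mathbb E}_j\psi(a_{tj})\overline{\psi(a'_{tj})}|\le e^{-2u}+CRN^{-1/8}+CR^2\sqrt\iota\min\{1,u\}\le e^{-\min\{u,20\}}.$$

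Take $\Psi=\mathbf 1_G\,e^{-\gamma_0^2|\omega|^2}\phi^0_\xi(a_{tJ_0})\prod_b\psi(a_{tJ_b})$. Its pivot factor is bounded by 2. So the inner expectation in (11) is at most 4 times the $k$-th power of the last bound.

We have $k\gamma^2\ge1/4$ and $1-k\gamma^2-\gamma_0^2\ge\sigma^2/2$. These frequencies therefore contribute at most

$$C\int_{|\omega|>R}e^{-\sigma^2|\omega|^2/2}\big(e^{-|\omega|^2/8}+e^{-10k}\big)\,d\omega\le Ce^{-R^2/8}+Ce^{-10k}\sigma^{-2},$$

which is negligible.

**Case 2: $|\omega|\le R$.** On $G$, expand the product in (8) in the variables $\phi_\xi-1$ and $\phi^0_\xi-1$. These differ negligibly from $f_\xi$ and $f_\xi^0$.

Since $\mathbb E_\xi\phi_\xi=1$, the terms $\phi_\xi(a_{tJ_b})-1$ of degree one have negligible integral. This is where the decoys are used. It follows that the terms of degree at most $D$ integrate to $\tilde\Lambda_t$, up to a negligible error.

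The remainder is $\sum_{d>D}\hat e_d+(\phi^0_\xi-1)\sum_{d\ge D}\hat e_d$, where $\hat e_d$ is formed from $\phi_\xi-1$. The quantity $\mathbb E_J\,\hat e_d(\mathbf A)\overline{\hat e_{d'}(\mathbf A')}$ is the coefficient of $z^dz'^{d'}$ in

$$(1+zc_{10}+z'c_{01}+zz'c_{11})^k.$$

Here $c_{10}$, $c_{01}$ and $c_{11}$ are the averages over $j$ of $\phi_\xi(a_{tj})-1$, of $\overline{\phi_\xi(a'_{tj})}-1$, and of their product.

Lemma B.1 gives $k|c_{10}|,k|c_{01}|\le\eta$ and $k|c_{11}|\le\eta^2$. Cauchy's estimate on $|z|=|z'|=1/\eta$ then bounds the coefficient by $e^3\eta^{d+d'}$. The pivot factor is bounded by 1, so (11) bounds the remainder's contribution by $C\eta^D$. □

For an interval $I$ of rows, let $\Pi_I$ list the states entering and leaving $I$ in all passes. It has at most $2M$ bits. Let $H_I$ be the part of degree at most $D$ of $\prod_{t\in I}\tilde\Lambda_t$, and put

$$h_I=\mathbb E\Big[\prod_{t\in I}\Lambda_t\,\Big|\,\Pi_I\Big],\qquad g_I=\mathbb E[H_I\mid\Pi_I].$$

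For empty $I$, both equal 1.

Prescribing $\Pi_I$ for several disjoint intervals imposes one condition on the rows of each interval and one on the remaining rows. Given these statistics, the blocks of rows are therefore independent, and the law of each block depends only on its own $\Pi_I$. We call this the *rectangle property*.

**Lemma B.5.** *Every interval satisfies $\mathbb E|g_I-1|^D\le C\eta^D$. For any one, two or three disjoint intervals,*

$$\mathbb E\Big|\prod_Ig_I-\prod_Ih_I\Big|\le Ck^{-3}.$$

*Proof.* The polynomial $H_I-1$ is an average, over the variables $\xi$, of a sum of boundedly many basic sums. So Lemma B.3(a) gives the first claim.

For $p\le3$, real $g_i$ and $h_i\ge0$,

$$\Big(\prod_{i\le p}g_i-\prod_{i\le p}h_i\Big)_+\le2^{p-1}\sum_i(g_i-h_i)_++8\max_i|g_i-1|^D. \tag{12}$$

Indeed, if all $g_i\in[0,2]$, replace $h_i$ by $\min\{g_i,h_i\}$ and telescope. Otherwise the last term alone bounds $|\prod_ig_i|$.

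Put $\Delta_I=\mathbb E(g_I-h_I)_+$. For a single row, Lemma B.4 gives $\Delta_I\le C\eta^D$.

Split a longer interval $I$ into halves $I'$ and $I''$. The pair $(\Pi_{I'},\Pi_{I''})$ determines $\Pi_I$, so the rectangle property gives

$$h_I=\mathbb E[h_{I'}h_{I''}\mid\Pi_I],\qquad g_I=\mathbb E[g_{I'}g_{I''}\mid\Pi_I]-\mathbb E[H_{I'}H_{I''}-H_I\mid\Pi_I].$$

The polynomial $H_{I'}H_{I''}-H_I$ consists of basic sums with degrees in $(D,2D]$. By Lemma B.3(a), its conditional expectation has $L^1$ norm at most $C\eta^D$. Jensen's inequality and (12) now yield

$$\Delta_I\le2\Delta_{I'}+2\Delta_{I''}+C\eta^D.$$

The recursion has depth at most $\lceil\log_2m\rceil$. Hence $\Delta_I\le Cm^2\eta^D\le Ck^{-3}$.

A further use of (12) gives $\mathbb E(\prod_Ig_I-\prod_Ih_I)_+\le Ck^{-3}$. For distinct $J_b$, both products have mean one, by the rectangle property and because every row term is centered. The expected absolute difference is therefore twice the expected positive part. □
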